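# Thresholds for collective rhythms and the range of collective phase sensitivity in globally coupled noisy rotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite population of identical, globally coupled rotators with additive white noise of intensity $D$ and arbitrary smooth intrinsic dynamics. We prove that the population converges to a unique steady state whenever the coupling function is bounded by $cD/\sqrt{1+\min(m,\mathcal A)}$. Here $c$ is an absolute constant, $m$ is the number of rest states of a rotator, and $\mathcal A$ is the entropy it produces per turn. Excitable elements therefore have a threshold for collective oscillation that is independent of their shape and drive. The square-root law is attained, up to a constant, at Hopf bifurcations. For attractive sinusoidal coupling of strength $K$, a saddle-node bifurcation of steady states requires $K>D/2$.

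We then fix sinusoidal coupling with any $K\ne0$, any $D>0$, and a constant microscopic sensitivity. A suitable rotator gives a stable collective oscillation whose phase sensitivity function approximates any prescribed smooth function up to a positive factor. Independently, the collective phase equation of two such groups can be made to lock in phase or in anti-phase. For sufficiently small $D$, the rotator can be taken excitable.

## I. Introduction

A population of excitable elements can oscillate as a whole, although each element stays at rest when isolated and free of noise. The standard model is the system of globally coupled noisy active rotators [1,2]. Its continuum limit is a nonlinear Fokker–Planck equation on the circle.

Kawamura, Nakao, and Kuramoto [3] reduced this equation to a collective phase equation. Their formulas allow an arbitrary rotator and assume that a stable collective oscillation exists. For the sinusoidal rotator, they found numerically that the collective phase sensitivity function is positive (type I) near a saddle-node onset and changes sign (type II) near a Hopf onset, as for ordinary oscillators [4]. They also suggested that this difference affects synchronization between groups. Two questions remain. When can the assumed rhythm exist? What does the simple form of the microscopic model impose on its phase equation?

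In this study, we address both questions with the rotator left arbitrary. We obtain a lower bound on the coupling needed for any sustained collective motion, and we show that its order is optimal. We also show that sinusoidal coupling and a constant sensitivity impose no restriction on the shape of the collective phase sensitivity function, up to arbitrarily small error.

The closest earlier work is that of Giacomin, Pakdaman, Pellegrin, and Poquet [5], who asked which collective dynamics active rotators can have. For sinusoidal coupling with $K>2D$ and weak intrinsic dynamics, they realized arbitrary generic flows on an invariant circle. Such a flow responds to a uniform stimulus with a positive sensitivity at leading order. Our construction also gives sensitivities that change sign, and it works for every $K\neq0$. Collective cycles and their isochrons in slow–fast models were studied rigorously in Ref. [6].

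Convergence at weak coupling is known for gradient systems [7]. For general drifts, the criteria we know involve dissipativity or mixing constants of the drift [8,9], and Ref. [10] gives a spectral criterion for local stability. Critical couplings of particular tilted models are studied in Ref. [11], and the energetics of synchronization in particular models in Refs. [12,13]. The idea that the affinity and the number of states limit the coherence of a single oscillator is due to Barato and Seifert [14]. Static response bounds related to our Theorem 2 appear in Ref. [15]. Collective anti-phase locking under microscopic in-phase coupling was found for other models in Refs. [16,17].

The paper is organized as follows. Section II states the results. Section III proves the thresholds, and Sec. IV constructs rotators with prescribed phase sensitivity. Section V contains concluding remarks. The appendices prove a Green function estimate (App. A) and a persistence lemma (App. B).

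## II. Formulation and main results

In this section, we recall the collective phase description of Ref. [3] and state three theorems.

### A. Nonlinear Fokker–Planck equation and collective phase equation

Let $v(\phi)$ and $\Gamma(\phi,\phi')$ be smooth and $2\pi$-periodic, and let $D>0$. The probability density of the rotators obeys

$$
\partial_tf=-\partial_\phi\big[(v+\Gamma[f])f\big]+D\partial_\phi^2f,\qquad \Gamma[f](\phi)=\oint\Gamma(\phi,\phi')f(\phi')\,d\phi'. \tag{1}
$$

By *sinusoidal coupling* we mean $\Gamma=-K\sin(\phi-\phi')$. Linearizations always act on perturbations of zero mass. A nonconstant periodic solution $f_0(\phi,\Theta)$, with $\Theta=\Omega t$, is called *stable* if its Floquet multiplier $1$ is algebraically simple and all other multipliers lie inside the unit circle.

Let $u_0^*$ be the periodic solution of the adjoint linearized equation with $\oint u_0^*\,\partial_\Theta f_0\,d\phi=1$, and put $k_0=f_0\,\partial_\phi u_0^*$. As in the simulations of Ref. [3], we take the microscopic sensitivity to be $Z\equiv1$ and use the same $\Gamma$ within and between groups. The collective phase sensitivity and coupling functions are then

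$$
\zeta(\Theta)=\oint k_0(\phi,\Theta)\,d\phi,\qquad
\gamma(\psi)=\frac1{2\pi}\oint d\Theta\oint d\phi\;k_0(\phi,\Theta)\,\Gamma[f_0(\cdot,\Theta-\psi)](\phi). \tag{2}
$$

They enter the collective phase equation

$$
\dot\Theta^{(1)}=\Omega+\epsilon_p\zeta(\Theta^{(1)})p_1(t)+\epsilon_g\gamma(\Theta^{(1)}-\Theta^{(2)}), \tag{3}
$$

and its counterpart for the second group.

### B. Thresholds

Define the affinity $\mathcal A=D^{-1}|\oint v\,d\phi|$. It is the entropy, in units of $k_B$, produced during one net turn of an uncoupled rotator.

Let $m\le\infty$ be the number of connected components of $\{v<0\}$ if $\oint v\ge0$, and of $\{v>0\}$ otherwise. When the zeros of $v$ are simple, $m$ is the number of stable rest states. We call $v$ *excitable* if it has exactly two zeros, both simple, so that $m=1$. Put

$$
\mathcal N=1+\min(m,\mathcal A).
$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following properties.*

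*(a) If $\|\Gamma\|_\infty\le cD/\sqrt{\mathcal N}$, then Eq. (1) has exactly one steady state. It is linearly stable, and every solution converges to it uniformly.*

*(b) For every $D>0$ and every large integer $n$, there is a $v$ with $m=\mathcal A=2(n^2+1)$ for which Eq. (1) with sinusoidal coupling has a Hopf bifurcation at some $K\in(0,CD/\sqrt{\mathcal N})$.*

Thus no excitable element, however shaped or strongly driven, supports a collective rhythm when $\|\Gamma\|_\infty\le cD/\sqrt2$. In general, a rhythm requires both $m$ and $\mathcal A$ to exceed $c^2(D/\|\Gamma\|_\infty)^2-1$, and the exponent $2$ is optimal.

Unlike the Hopf route, the saddle-node route cannot be opened at weak coupling by increasing $m$ and $\mathcal A$.

**Theorem 2.** *Let the coupling be sinusoidal. If $-4D\le K\le D/2$, then for every $v$ the steady state is unique and zero is not an eigenvalue of its linearization. For every $K>D/2$, some $v$ has at least three steady states.*

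### C. Range of the collective phase sensitivity function

**Theorem 3.** *Let the coupling be sinusoidal with $K\neq0$. Fix a smooth real $2\pi$-periodic function $\zeta_*$, an angle $\alpha$, an integer $r\ge1$, and $\varepsilon>0$.*

*(a) For every $D>0$ there is a smooth $v$ for which Eq. (1) has a stable periodic solution satisfying*

$$
\|c_\zeta\,\zeta-\zeta_*\|_{C^r}<\varepsilon,\qquad
\|c_\gamma(\gamma-\langle\gamma\rangle)-\sin(\cdot+\alpha)\|_{C^r}<\varepsilon \tag{4}
$$

*for some $c_\zeta,c_\gamma>0$ and a suitable origin of $\Theta$. Here $\langle\gamma\rangle$ is the mean of $\gamma$.*

*(b) If $D$ is sufficiently small, depending on $K$ and the fixed data, then $v$ can be taken excitable.*

In Eq. (3), the factors $c_\zeta,c_\gamma$ are absorbed by $\epsilon_p,\epsilon_g$, and $\langle\gamma\rangle$ shifts both frequencies equally. Without forcing, the phase difference obeys $\dot\psi=\epsilon_g[\gamma(\psi)-\gamma(-\psi)]$. For small $\varepsilon$, its only stable state is anti-phase if $\alpha=0$ and in-phase if $\alpha=\pi$, whatever $\zeta_*$ is. Theorem 1(a) shows that a restriction on $D$ is necessary in part (b).

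## III. Element-independent thresholds

In this section, we prove Theorems 1 and 2. Here and in App. A, $c$ and $C$ denote positive absolute constants.

### A. Coordinates adapted to the uncoupled rotator

By reflecting $\phi$, we may assume $\oint v\ge0$. The stationary density of the linear equation with drift $b$ is proportional to

$$
\int_\phi^{\phi+2\pi}\exp\Big(-\frac1D\int_\phi^y b\Big)\,dy. \tag{5}
$$

Let $p$ be this density for $b=v$. Its flux $J=vp-Dp'$ satisfies $J\oint d\phi/p=D\mathcal A$. Put

$$
N=\max(1,\lceil\mathcal A\rceil),\qquad j=\frac{\mathcal A}{N},\qquad T=\frac1N\oint\frac{d\phi}p,\qquad dx=p\,d\phi,\qquad ds=\frac{d\phi}{Tp}.
$$

The coordinates $x$ and $s$ have periods $1$ and $N$. We have $0\le j\le1$, and $j>1/2$ if $N\ge2$. Moreover, $J=jD/T$ and

$$
v=\frac D{Tp}\,(j+\partial_s\ln p). \tag{6}
$$

Suppose that $u=pw$ solves $u_t=Du''-(vu+Dpg)'$. With time measured in units of $T/D$, this equation reads

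$$
\partial_tw=\partial_x(q-jw),\qquad dw=q\,ds+g\,d\phi. \tag{7}
$$

Replace $\partial_t$ by $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$. The resulting problem has a unique periodic solution, which we write as $w(\phi)=\oint\mathcal G_\lambda(\phi,y)g(y)\,dy$.

Divide the circle into the $N$ cells $I_k=\{k\le s\le k+1\}$. Their masses and lengths are

$$
\tau_k=\int_{I_k}dx=T\int_{I_k}p^2\,ds,\qquad L_k=\int_{I_k}d\phi=T\int_{I_k}p\,ds.
$$

Extending periodically, define

$$
V=\sum_{k=1}^N\tau_k^2,\qquad \tau(y)=\int_{-\infty}^{s(y)}e^{(s-s(y))/2}\,dx(s).
$$

### B. Bounds on the Green function

The following estimate is proved in App. A.

**Lemma 1.** *For $\operatorname{Re}\lambda\ge0$ and $\lambda\neq0$,*

$$
|\mathcal G_\lambda(\phi,y)|\le C\Big(1+\frac{\tau(y)}{V\max(1,|\lambda|)}\Big).
$$

The number of rest states enters through the next bound.

**Lemma 2.** $\oint\tau\,d\phi\le C\sqrt{\mathcal N}\,V$.

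*Proof.* By the Cauchy–Schwarz inequality, $L_k^2\le T\tau_k$. Hence $\sum L_k^2\le\min(T,4\pi^2)$. On $I_k$ we have $\tau\le C\sum_{l\ge0}e^{-l/2}\tau_{k-l}$, so

$$
\oint\tau\,d\phi\le C\sqrt{V\min(T,1)}.
$$

It remains to show that $V\ge c\min(T,1)/\mathcal N$. Since $V\ge1/N\ge1/(1+\mathcal A)$, it suffices to prove $V\ge c\min(T,1)/(1+m)$ for $N\ge2$ and $m<\infty$.

Call $I_k$ *good* if $v\ge0$ on $I_k\cup I_{k+1}$. Equation (6) then gives $\min_{I_{k+1}}p\ge e^{-2}\max_{I_k}p$, so $\sqrt{\tau_k}\le e^2L_{k+1}/\sqrt T$. By Hölder's inequality,

$$
\sum_{\rm good}\tau_k\le\Big(\sum_{\rm good}\sqrt{\tau_k}\Big)^{2/3}V^{1/3}\le C(V/T)^{1/3}.
$$

For any other cell, either $I_k\cup I_{k+1}$ contains an endpoint of a component of $\{v<0\}$, or $I_k$ lies in such a component. There are at most $6m$ cells of the first kind. Within one component, Eq. (6) gives $\tau_{k+1}\le e^{-1}\tau_k$ for consecutive cells, so their total mass is at most twice that of the first one. The cells that are not good therefore have total mass at most $C\sqrt{mV}$. Thus $1\le C(V/T)^{1/3}+C\sqrt{mV}$, which proves the claim. ∎

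### C. Global convergence

*Proof of Theorem 1(a).* Put $\kappa=\|\Gamma\|_\infty/D$, and assume $\kappa\le1$. Schauder's theorem, applied to Eq. (5) with $b=v+\Gamma[f]$, gives a steady state $f_s$. The same formula gives $f_s/p\le e^{4\pi\kappa}$.

Let $f$ be any solution. After a shift of time, $f$ and its derivatives are bounded for $t\ge0$, by parabolic regularity. The function $w=(f-f_s)/p$ solves Eq. (7) with

$$
g=D^{-1}\big(\Gamma[f]\,w+\Gamma[pw]\,f_s/p\big),\qquad |g|\le C\kappa\Big(|w|+\oint|w|\,dx\Big). \tag{8}
$$

For $\delta>0$, put $\|w\|_\delta=\sup_\phi\|e^{-\delta t}w(\phi,t)\|_{L^2(0,\infty)}$. This is finite, and $\|g\|_\delta\le C\kappa\|w\|_\delta$.

Let $w_0$ solve Eq. (7) with $g=0$ and the same initial value. It has zero mass, so it decays exponentially in the supremum norm. The Laplace transform of $w-w_0$ is $\oint\mathcal G_\lambda(\phi,y)\hat g(y,\lambda)\,dy$. Plancherel's theorem on $\operatorname{Re}\lambda=\delta$, Minkowski's inequality, and Lemmas 1 and 2 give

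$$
\|w-w_0\|_\delta\le C\sqrt{\mathcal N}\,\|g\|_\delta\le C\kappa\sqrt{\mathcal N}\,\|w\|_\delta .
$$

If $C\kappa\sqrt{\mathcal N}\le1/2$, then $\|w\|_\delta\le2\|w_0\|_\delta$. Letting $\delta\to0$ yields $\int_0^\infty\|f-f_s\|_{L^2}^2\,dt<\infty$. Since the derivatives of $f$ are bounded, $f\to f_s$ uniformly. In particular, $f_s$ is unique.

An eigenfunction of the linearization also obeys the bound in Eq. (8). If $\operatorname{Re}\lambda\ge0$, the lemmas give $\|w\|_\infty\le C\sqrt{\mathcal N}\|g\|_\infty\le\frac12\|w\|_\infty$. This includes $\lambda=0$, because the uncoupled resolvent on functions of zero mass is continuous there. Hence no such eigenvalue exists. ∎

### D. Rotators that attain the threshold

*Proof of Theorem 1(b).* We combine many short steps, which make the rotator a precise clock, with two wide steps, which make it sensitive to the mean field.

*The rotator.* Consider the step function of $s$, of period $n^2+1$, that equals

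- $1$ on $[0,1]$,
- $n^2$ on $[k+\frac12,k+\frac12+n^{-5}]$ for $k=1,\dots,n^2$,
- $n^{-3}$ elsewhere.

Let $\ln P$ be its logarithm convolved with a smooth unimodal bump of width $n^{-10}$. On $s\in\mathbb R/N\mathbb Z$, with $N=2(n^2+1)$, put $d\phi\propto P\,ds$ and $dx\propto P^2ds$. Normalize the total lengths to $2\pi$ and $1$, with $\phi=x=0$ at $s=0$. Define $v$ by Eq. (6) with $p=dx/d\phi$ and $j=1$.

Then $\mathcal A=N$. Each downward step gives one component of $\{v<0\}$, so $m=N$. Since $p$ is $\pi$-periodic, $\Gamma[p]=0$, and $p$ is a steady state for every $K$.

The two cells starting at $s=0$ and $s=N/2$ have $\tau_k\sim1/(2n)$ and $L_k\to\pi$. The others have $\tau_k\sim1/(2n^2)$ and total length $o(1)$. Thus $\phi\to\pi$ for $0<x<\frac12$, and $\phi\to2\pi$ for $\frac12<x<1$. Put $\theta(s)=\int_{-\infty}^se^{s'-s}dx(s')$. Then

$$
\theta\le\tau\le C/n,\qquad \oint\tau\,dx\le C/n^2,\qquad B_n:=n^2\oint\theta\,dx\in[c,C].
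$$

Also, $\theta$ is $\pi$-periodic in $\phi$, and $n\theta\to\frac12(1-e^{-\phi/\pi})$ for $0<\phi<\pi$.

*Characteristic function.* Let $K=bD/n$ with $b$ in a fixed bounded set. The eigenvalue problem is Eq. (7) with $\partial_t=\lambda$ and

$$
g(\phi)=\frac bn\oint\sin(\phi'-\phi)\,w\,dx'.
$$

By Lemmas 1 and 2, an eigenvalue with $\operatorname{Re}\lambda\ge0$ and $|\lambda|\ge1$ satisfies $1\le C|b|(n^{-1}+|\lambda|^{-1})$. We therefore need only consider $\lambda$ in a fixed disc.

Put $F=w-q$. Then $dF=-\lambda w\,dx$ and $dq=q\,ds+g\,d\phi+\lambda w\,dx$. With the normalization $F(0)=1$, these equations become

$$
F(x)=e^{-\lambda x}\Big(1-\lambda\int_0^xe^{\lambda x'}q\,dx'\Big),\qquad
q(s)=-\int_s^\infty e^{s-s'}(g\,d\phi+\lambda w\,dx)(s'), \tag{9}
$$

where $w=F+q$ is extended periodically from $0\le x<1$.

By Fubini's theorem, the last expression has $L^1(dx)$ norm at most $\oint\theta\,(|g|\,d\phi+|\lambda w|\,dx)$. Hence Eq. (9) is a contraction for $q\in L^1(dx)$ with constant $O(1/n)$. Its solution is analytic in $(\lambda,b)$ and satisfies $\|q\|_{L^1}=O(n^{-2})$.

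The eigenvalues are exactly the zeros of $\chi(\lambda,b)=\oint w\,dx$, because $\chi=0$ also makes $F$ periodic. A simple zero is an algebraically simple eigenvalue. Indeed, by uniqueness in Eq. (9), a generalized eigenfunction would equal $\partial_\lambda w$ plus a multiple of $w$, and its zero mass would force $\partial_\lambda\chi=0$.

We have $\chi=(1-e^{-\lambda})/\lambda+O(n^{-2})$. The eigenvalues in the disc are therefore simple and have the form $\lambda=-i\nu+\delta$, with $\nu=2\pi l$, $l\in\mathbb Z\setminus\{0\}$, and $\delta=O(n^{-2})$.

*Crossing.* The condition $F(1)=1$ reads $e^\lambda=1-\lambda\oint e^{\lambda x}q\,dx$. Insert Eq. (9). Use $|x(s)-x(s')|\le C(1+|s-s'|)/n$, and $w=e^{i\nu x}+O(n^{-2})$ in $L^1(dx)$. This gives

$$
\delta=-\nu^2\oint\theta\,dx-i\nu\oint\theta\,e^{-i\nu x}g\,d\phi+o(n^{-2}).
$$

Furthermore,

$$
ng\to b\sin\phi\,\Big(\int_0^{1/2}-\int_{1/2}^1\Big)e^{i\nu x}dx,
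$$

which equals $-4b\sin\phi/(i\nu)$ for odd $l$ and $0$ for even $l$. With $I=\int_0^\pi(1-e^{-\phi/\pi})\sin\phi\,d\phi>0$, we obtain

$$
n^2\delta=-4\pi^2l^2B_n+4Ib\,\mathbf 1_{l\ \rm odd}+o(1).
$$

The error is uniform for bounded complex $b$, so the formula can be differentiated in $b$. At some $b=\pi^2B_n/I+o(1)$, the simple pair $l=\pm1$ crosses the imaginary axis with nonzero speed, and all other eigenvalues have negative real part. Under these conditions, the Hopf theorem for semilinear parabolic equations [18] gives a branch of nonconstant periodic solutions. ∎

### E. The saddle-node route

*Proof of Theorem 2.* Put $\mathbf e(\phi)=(\cos\phi,\sin\phi)$ and $H=K\oint\mathbf ef\,d\phi$, so that $\Gamma[f]=H\cdot\mathbf e'$. By Eq. (5), the stationary density in the field $H$ is the $\phi$-marginal of the probability density proportional to

$$
\exp\Big\{\frac1D\Big[H\cdot(\mathbf e(\phi)-\mathbf e(y))-\int_\phi^yv\Big]\Big\},\qquad\phi<y<\phi+2\pi .
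$$

Let $\Phi(H)$ be the mean of $\mathbf e(\phi)$ under this density. Steady states correspond to zeros of $H-K\Phi(H)$. Zero eigenvalues correspond to null vectors of $1-K\Phi'(H)$.

For a unit vector $\mathbf n$, put $X=\mathbf n\cdot\mathbf e(\phi)$ and $Y=\mathbf n\cdot\mathbf e(y)$. Both have variance less than $1$, so

$$
D\,\mathbf n\cdot\Phi'(H)\mathbf n=\operatorname{Var}X-\operatorname{Cov}(X,Y)\in(-\tfrac14,2).
$$

For $-4D\le K\le D/2$, the symmetric part of $1-K\Phi'$ is thus positive definite everywhere. This gives uniqueness and nondegeneracy.

Now let $K>D/2$, and choose $\eta\in(0,\pi/2)$ with $2K\cos^2\eta>D$. Let $v_0$ be $\pi$-periodic, with positive mean, negative on $(\eta,\pi-\eta)$ and positive on $(-\eta,\eta)$. Put $v=\Lambda v_0$. Then $\Phi$ is odd.

As $\Lambda\to\infty$, the density at $H=0$ concentrates equally at $(\eta,\pi-\eta)$ and at its shift by $\pi$. The eigenvalues of $D\Phi'(0)$ therefore tend to $0$ and $2\cos^2\eta$. For large $\Lambda$, the zero $H=0$ has index $-1$. The total Brouwer degree is $1$ because $\Phi$ is bounded. Hence there is a further pair of zeros $\pm H$. ∎

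## IV. Rotators with a prescribed collective phase sensitivity function

In this section, we prove Theorem 3. We make the rotators imitate a population of phase oscillators with a many-harmonic coupling function. We choose that population so that its collective response strongly amplifies small variations of a positive microscopic sensitivity. Placing many modes near criticality is a standard device in realization problems [19].

From here on, $x\in\mathbb R/2\pi\mathbb Z$, $\langle\cdot\rangle$ is the mean, $h_n=\langle he^{-inx}\rangle$, and $(G*h)_n=G_nh_n$. Symbols from Sec. III are reused.

### A. Auxiliary equation and its averaged form

A *medium* consists of a smooth function $d(x)>0$, an orientation-preserving circle diffeomorphism $\phi(x)$, and a number $J>0$. Put $\sigma=d\,\phi'$ and consider, with $\langle\rho\rangle=1$,

$$
\rho_t+J\rho_x=\partial_x\big[d\,(D\rho_x-\phi'\,a[\rho-1]\,\rho)\big],\qquad
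a[w](x)=K\big\langle\sin(\phi(x')-\phi(x))\,w(x')\big\rangle_{x'}. \tag{10}
$$

Suppose that $d\,\phi'^2$ equals a constant $\vartheta$. Substituting $f(\phi(x))=\rho(x)/(2\pi\phi'(x))$ shows that Eq. (10) is exactly Eq. (1), in the time $\vartheta t$, for

$$
v(\phi(x))=\frac J\vartheta\,\phi'-D\,\frac{\phi''}{\phi'^2}-a[1]. \tag{11}
$$

Let $\rho(x,\Theta)$, with $\Theta=\Omega t$, be a stable solution of Eq. (10) that is $2\pi$-periodic in $\Theta$. Write $\langle\!\langle\cdot\rangle\!\rangle$ for the mean over $(x,\Theta)$, and normalize the periodic adjoint solution by $\langle\!\langle u^*\rho_\Theta\rangle\!\rangle=1$. Put

$$
b[P]=\langle\!\langle\sigma\rho\,u^*_xP\rangle\!\rangle .
$$

Define $\zeta$ by $b[P]=\langle\zeta P\rangle$ for $P=P(\Theta)$, and put $\gamma(\psi)=b\big[a[\rho(\cdot,\Theta-\psi)]\big]$. When $d\,\phi'^2=\vartheta$ and the period is minimal, these are $\vartheta$ times the functions in Eq. (2).

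Averaging Eq. (10) in the frame $y=x-Jt$ for large $J$ leads to

$$
\rho_t=D\langle d\rangle\rho_{yy}-\partial_y\big[(G*(\rho-1))\rho\big], \tag{12}
$$

where $G(\psi)=K\langle\sigma(x)\sin(\phi(x-\psi)-\phi(x))\rangle_x$. Equivalently,

$$
G_n=K\Big[\overline{(\sin\phi)_n}\,(\sigma\cos\phi)_n-\overline{(\cos\phi)_n}\,(\sigma\sin\phi)_n\Big]. \tag{13}
$$

A nonconstant rotating wave $R(y-\omega t)$ of Eq. (12) is *stable* if, in the comoving frame, zero is an algebraically simple eigenvalue and all other eigenvalues have negative real part. Let $U$ be its left null function, normalized so that $k=RU'$ has mean $1$. Its response functions [16] are

$$
\zeta(\Theta)=\sum_n\sigma_n\overline{k_n}\,e^{in\Theta},\qquad
\gamma(\psi)=\sum_nG_nR_n\overline{k_n}\,e^{in\psi}. \tag{14}
$$

The following lemma is proved in App. B.

**Lemma 3.** *(I) Fix $d$ and $\phi$, and let $R$ be a stable wave of Eq. (12). For large $J$, Eq. (10) has a stable periodic solution. As $J\to\infty$, it tends to $R(x-\Theta)$, and its $\zeta,\gamma$ tend to the functions (14) in $C^\infty$.*

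*(II) Suppose that the medium $(d,\phi,J)$ has a stable periodic solution with $\Omega>0$. Let $d_j$ and $\phi_j'$ be bounded above and below by positive constants, with $\phi_j\to\phi$ uniformly and $1/d_j\to1/d$ weakly. Then $(d_j,\phi_j,J)$ has a nearby stable periodic solution for large $j$, and its $\zeta,\gamma$ converge in $C^\infty$ to those of the given solution.*

*In both cases, if the limit has minimal period $\pi$ in $\Theta$, so eventually do the approximating solutions.*

### B. A rotating wave with a large kernel function

Replacing $v(\phi)$ by $-v(-\phi)$ changes $\zeta$ to $-\zeta$ and preserves $\gamma$. By this reflection, approximation, and scaling, we may assume that $\zeta_*$ is a trigonometric polynomial of mean $1$ and degree at most $M$, with $M\ge2$. We may also assume $0<|\alpha|<\pi$.

**Lemma 4.** *There are real trigonometric polynomials $G^*$ and $\sigma^*>0$ with the following properties. Equation (12) with unit diffusion and kernel $G^*$ has a stable positive wave with $R_1\ne0$. Equation (14) gives $\zeta=\zeta_*$, and a positive multiple of $\gamma$ is as close as desired to $\sin(\cdot+\alpha)$ in $C^r$.*

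*Proof.* Take $\omega\in\mathbb R$ and $\xi\in\mathbb C$ with $\operatorname{Re}\xi>0$. Put $\mu_1=\delta^2$, $\mu_2=-1/\xi$, and $\mu_n=-1$ for $3\le n\le M$. For small $\lambda>0$, set

$$
G^*_n=\omega+in+i\lambda\mu_n/n\qquad(1\le n\le M).
$$

Negative indices denote complex conjugates, and all other coefficients vanish.

In the frame moving with speed $\omega$, the linearization at $\rho=1$ has eigenvalues $\lambda\mu_n$ for $1\le|n|\le M$. The remaining eigenvalues have real part $-n^2$. The center manifold theorem with parameters and symmetry [20] gives a locally attracting, rotation-invariant graph over the critical modes. On it, with $\rho_n=\lambda z_n$ and time $\lambda t$,

$$
\dot z_n=\mu_nz_n+q_n\sum_lz_lz_{n-l}+O(\lambda),\qquad q_n=\tfrac12n^2-in\omega. \tag{15}
$$

Here $z_l=0$ unless $1\le|l|\le M$, and the remainder is $O(\lambda)$ in $C^1$ on bounded sets.

*The reduced system.* First omit the remainder and let $\delta$ be small. A second center manifold reduction gives

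$$
\dot z_1=\delta^2z_1+\ell|z_1|^2z_1+\cdots,\qquad \ell=2\xi q_1q_2=2\xi(1-2i\omega)(1-i\omega).
$$

If $\operatorname{Re}\ell<0$, there is a stable rotating solution with $z_1=\varrho\sim\delta/\sqrt{|\operatorname{Re}\ell|}$ and frequency $O(\delta^2)$.

Write its left null vector as the functional $u\mapsto\sum\hat z_nu_n$, normalized by $\sum(-in)\hat z_nz_n=1$. It satisfies

$$
(\mu_n+O(\delta^2))\hat z_n+2\sum_lq_l\hat z_lz_{l-n}=0.
$$

After scaling $z_n$ by $\varrho^{|n|}$ and $\hat z_n$ by $\varrho^{|n|-1}$, the equations for $n\ge2$ are triangular up to $O(\delta^2)$. Hence

$$
z_n=\varrho^n(A_n+O(\delta^2)),\qquad \hat z_n=\hat z_1\varrho^{n-1}(\hat A_n+O(\delta^2)),
$$

where $A_1=\hat A_1=1$ and

$$
A_n=-\frac{q_n}{\mu_n}\sum_{l=1}^{n-1}A_lA_{n-l},\qquad
\hat A_n=-\frac2{\mu_n}\sum_{l=1}^{n-1}q_l\hat A_l\overline{A_{n-l}}.
$$

Each $\hat A_n$ is a polynomial in $(\omega,\xi,\bar\xi)$ and is positive at $\omega=0$, $\xi=1$. Thus all $\hat A_n$ are nonzero on an open dense set of parameters.

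The Jacobian maps the radial direction in the $z_1$ plane to the direction $\ell z_1$ at leading order, and $\hat z$ annihilates this image. Together with the normalization, this gives $\hat z_1z_1\to i\bar\ell/(2\operatorname{Re}\ell)$. It also follows that $\hat z_nz_n=O(\delta^{2n-2})$. Therefore, as $\delta\to0$,

$$
\sum_n(n^2-in\omega)\hat z_nz_ne^{in\psi}\to\frac{\operatorname{Im}[(1-i\omega)\bar\ell e^{i\psi}]}{|\operatorname{Re}\ell|}. \tag{16}
$$

Since $(1-i\omega)\bar\ell=2(1+\omega^2)(1+2i\omega)\bar\xi$, the limit is a positive multiple of $\sin(\psi+\arctan2\omega-\arg\xi)$.

*Choice of parameters.* Take $|\omega|$ large, with the sign of $\alpha$, and put $\arg\xi=\arctan2\omega-\alpha$. Then $\operatorname{Re}\xi>0$. Also $\operatorname{Re}\ell<0$, because $\arg\ell=-\alpha-\arctan\omega$. Perturb $(\omega,\xi)$ slightly so that all $\hat A_n\ne0$. Then fix $\delta$ small, so that all $\hat z_n\ne0$.

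*Return to Eq. (12).* The rotating solution is hyperbolic modulo rotations, so it persists for small $\lambda$ as a stable wave $R=1+O(\lambda)$. The function $U$ lies in the range of the adjoint spectral projection for the $2M$ small eigenvalues. As $\lambda\to0$, this projection tends to the projection onto the critical Fourier modes. On the tangent space of the center manifold, $U$ restricts to the left null vector of the reduced equation. Hence

$$
\lambda\overline{k_n}\to-in\hat z_n\neq0\qquad(1\le|n|\le M).
$$

Consequently $\gamma$ tends to the left side of Eq. (16). Finally, define $\sigma^*_n=(\zeta_*)_n/\overline{k_n}$ for $|n|\le M$. Then $\zeta=\zeta_*$, and $\sigma^*=1+O(\lambda)$ is positive. ∎

We now replace $G^*(y)$ by $2G^*(2y)$, and $\sigma^*,R,k$ by their values at $2y$. The resulting wave $R^*$ has minimal period $\pi$ and is stable among $\pi$-periodic functions. Its response functions are $\zeta_*(2\Theta)$ and $2\gamma(2\psi)$.

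### C. Obtaining the kernel from sinusoidal coupling

We first show that a kernel $G$ with bounded Fourier coefficients has a stable wave near $R^*$, at unit diffusion, provided that

$$
\sup_{n\ne0\ \rm even}|G_n-G_n^*|\ \text{ is small},\qquad
n\operatorname{Im}G_n\le c_1n^2-C_1\quad\text{for all odd }n. \tag{17}
$$

The positive constants $c_1,C_1$ depend only on $R^*$ and $G^*$.

Among $\pi$-periodic functions, only the even coefficients act. The implicit function theorem and spectral perturbation give a wave $R$, with speed $\omega$, that is stable in this class. Its $R$ and $k$ are close to the original ones in any fixed Sobolev norm.

The linearization also preserves the span of the odd harmonics. Write such a perturbation as $W'$, with $W(y+\pi)=-W(y)$. Then

$$
W_t=W''-(G*(R-1)-\omega)W'-R\,(G*W').
$$

Multiplying by $W/R$ and integrating gives, for suitable $c_1$ and $C_1$,

$$
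\frac12\frac d{dt}\langle W^2/R\rangle\le\sum_{n\ \rm odd}\big(-c_1n^2+C_1-1+n\operatorname{Im}G_n\big)|W_n|^2\le-\langle W^2\rangle .
$$

The wave is therefore stable in the full space.

We next choose $\phi$ and $\sigma$, at first with jumps. Let $S=-1$ on $(-\frac\pi2,\frac\pi2)$ and $S=1$ on $(\frac\pi2,\frac{3\pi}2)$. Let $Y$ be the $\pi$-periodic function equal to $x$ on $(-\frac\pi2,\frac\pi2)$. Put

$$
\phi=\beta S+\eta(LY+Sg),\qquad \sigma=\sigma^*+\nu SY. \tag{18}
$$

Here $0<\beta<\pi/2$, $g$ is a real $\pi$-periodic trigonometric polynomial, and $L>\max|g'|$. We fix $\nu$ with $K\nu>0$, small enough that $\sigma>0$. For small $\eta>0$, $\phi$ lifts to a strictly increasing map of degree one with two upward jumps.

Expansion in $\eta$ gives

$$
\sin\phi=S\sin\beta+\eta\cos\beta\,(LY+Sg)+O(\eta^2),
$$

$$
\cos\phi=\cos\beta-\eta\sin\beta\,(LSY+g)+O(\eta^2).
$$

For odd $n$, we have $S_n=-2\sin(n\pi/2)/(\pi n)$ and $(SY)_n=2i\sin(n\pi/2)/(\pi n^2)$. Equation (13) now yields, uniformly in $n$,

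$$
\frac{G_n}\eta=K\nu\sin^2\!\beta\;\overline{g_n}\,Y_n+KL\cos^2\!\beta\;\overline{Y_n}\,\sigma_n^*+O(\eta)\qquad(n\neq0\text{ even}),
$$

$$
\frac{n\operatorname{Im}G_n}\eta=-\frac{4K\nu\sin\beta\cos\beta}{\pi^2\eta\,n^2}+O(|n|)\qquad(n\text{ odd}).
$$

Since $Y_n\ne0$ for every even $n\neq0$, we can choose $g$ with $K\nu\,\overline{g_n}Y_n=G_n^*$. We then choose $L$, next $\beta$ close to $\pi/2$, and finally $\eta$ small. The kernel $G/\eta$ then satisfies Eq. (17), with a margin of $|n|$ in the second inequality. The even harmonics of $\sigma$ are those of $\sigma^*$, and $k$ has no odd harmonics.

Thus, for $D\langle d\rangle=\eta$, Eq. (12) has a stable wave of minimal period $\pi$. Its response functions approximate the required ones, in the doubled variable, as closely as desired.

This conclusion survives approximations in which

- $e^{i\phi}$ converges in $L^1$,
- $\sigma$ and $\sigma e^{i\phi}$ converge weakly as measures,
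- $D\langle d\rangle\to\eta$.

Indeed, Eq. (13) and the Riemann–Lebesgue lemma then show that $G_n$ converges uniformly in $n$, and the series (14) converge in $C^r$. In particular, after mollification we may assume that $\phi$ is a diffeomorphism and that $\sigma$ is smooth and positive. None of these choices depends on $D$.

### D. Construction of the rotator

*Proof of Theorem 3(a).* We first adjust the diffusion coefficient. Take circle diffeomorphisms $h$ that tend uniformly to the identity, such that all but $o(1)$ of $\int h'$ lies in a closed set $E$ of measure $o(1)$. Put $\tilde\phi=\phi\circ h$.

Choose smooth, positive, uniformly bounded functions $\tilde d$ that equal $(\sigma/\phi')\circ h$ on $E$ and equal $\eta/D$ outside a set of measure $o(1)$. Then $D\langle\tilde d\rangle\to\eta$. Also, $\tilde\sigma=\tilde d\,\tilde\phi'$ differs from $(\sigma\circ h)h'$ by $o(1)$ in $L^1$. This is an approximation of the kind just listed. Fix a sufficiently accurate one, and use Lemma 3(I) to fix a large $J$.

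We now replace this medium by a rotator, using the classical fact that fine corrugation changes the mobility of a diffusing particle [21]. Fix $\vartheta>\max\tilde d\,\tilde\phi'^2$. The Poisson kernel $P_\varrho$ has mean $1$ and mean square $(1+\varrho^2)/(1-\varrho^2)$. Choose the smooth function $\varrho(x)\in(0,1)$ for which this mean square equals $\vartheta/(\tilde d\,\tilde\phi'^2)$. Put

$$
\phi_j'(x)=c_j\,\tilde\phi'(x)P_{\varrho(x)}(jx),\qquad \phi_j(0)=\tilde\phi(0),\qquad d_j=\vartheta/\phi_j'^2,
$$

where $c_j\to1$ makes the total increase of $\phi_j$ equal to $2\pi$.

Then $\phi_j\to\tilde\phi$ uniformly and $1/d_j\to1/\tilde d$ weakly, so Lemma 3(II) applies. Since $d_j\phi_j'^2=\vartheta$, Eq. (11) defines the required $v$. The oscillation has minimal period $\pi$ in $\Theta$, so the phase in Eq. (2) is $2\Theta$. This undoes the doubling made in Sec. IV B and gives Eq. (4). ∎

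*Proof of Theorem 3(b).* Put $\vartheta=D\langle\sigma^2\rangle/\eta$, and let $D$ be so small that $\vartheta/\sigma<\phi'$. Put $\tilde\phi'=\vartheta/\sigma+h$ and $\tilde\phi(0)=\phi(0)$. Here $h\ge0$ is smooth, has support of small measure, and has the same integral as $\phi'-\vartheta/\sigma$ on each interval of a fine partition. Put $\tilde d=\vartheta/\tilde\phi'^2$.

As the partition and the support shrink, $\tilde\phi\to\phi$ uniformly and $\tilde\sigma=\vartheta/\tilde\phi'\to\sigma$ in $L^2$. Also $D\langle\tilde d\rangle=D\langle\tilde\sigma^2\rangle/\vartheta\to\eta$. Fix an accurate approximation. For large $J$, Lemma 3(I) and Eq. (11) give a rotator that satisfies Eq. (4) and has $v>0$.

It remains to insert a rest state. Regard $v$ as a function of $x$. Choose $u\in C_c^\infty(\mathbb R)$ such that $u'$ takes the value $v(0)\tilde\phi'(0)/D$ exactly twice, both times transversally. For $|x|\le\pi$, put

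$$
\phi_j'=c_j\,\tilde\phi'\,e^{u(jx)/j},\qquad d_j=\vartheta/\phi_j'^2,
$$

normalized as before. By Eq. (11), $v_j(\xi/j)\to v(0)-Du'(\xi)/\tilde\phi'(0)$ locally in $C^1$. Outside the support of $u(jx)$, we have $v_j-v\to0$ uniformly. Hence $v_j$ is excitable for large $j$, and Lemma 3(II) preserves stability and Eq. (4). ∎

## V. Concluding remarks

We obtained conditions for collective rhythms that hold for every smooth rotator. The two onsets considered in Ref. [3] behave differently. With attractive sinusoidal coupling, a saddle-node onset requires $K>D/2$. A Hopf onset can occur at arbitrarily small $K/D$, but it then requires at least of order $(D/K)^2$ rest states and as much entropy per turn.

Theorem 3 is consistent with the behavior near generic onsets reported in Ref. [3], but it shows that the inference cannot be reversed. A positive sensitivity function close to $1-\cos\Theta$ occurs even for $0<K\le D/2$, where no rotator has a saddle-node bifurcation of steady states. The sensitivity function also does not determine whether two groups lock in phase.

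The results have some limitations. We have not optimized the constant in Theorem 1(a), and we have not determined the stability of the branch in Theorem 1(b). The rotators in Theorem 3 have fine structure, and the excitable ones have a barrier that is low compared with the noise. We prescribed only sinusoidal $\gamma$. Whether every $\gamma$ can be approximated together with every $\zeta$ remains open.

## Appendix A: Proof of Lemma 1

### 1. Reduction to a boundary derivative

Put the origin of $s$ at $y$. The function $w=\mathcal G_\lambda(\cdot,y)$ solves $w_{ss}-jw_s=\lambda x_sw$ on $(0,N)$. It satisfies $w(0)-w(N)=1$, and $w_s-jw$ has equal values at the two ends. Since

$$
(|w|^2)_{ss}-j(|w|^2)_s=2|w_s|^2+2\operatorname{Re}\lambda\,x_s|w|^2\ge0,
$$

$|w|$ is largest at an endpoint.

Let $A$ solve

$$
A_{ss}+jA_s=\lambda x_sA,\qquad A(0)=A(N)=1.
$$

The same maximum principle gives unique solvability and $|A|\le1$. Put

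$$
Q=A_s,\qquad\Delta=Q(N)-Q(0)=\lambda\oint A\,dx,\qquad E=\int_0^N|Q|^2ds .
$$

We have

$$
\frac d{ds}\Big[\frac j2|A|^2+\operatorname{Re}(Q\bar A)\Big]=|Q|^2+\operatorname{Re}\lambda\,x_s|A|^2\ge0. \tag{A1}
$$

Since $\lambda\ne0$, $A$ is not constant. Integration therefore gives $0<E\le|\Delta|$.

The quantity $A(w_s-jw)-Qw$ is constant. Hence $Q(0)w(0)=Q(N)w(N)$, that is, $w(N)=Q(0)/\Delta$. Therefore

$$
\|w\|_\infty\le1+|Q(0)|/|\Delta|. \tag{A2}
$$

Extend $A$ and $Q$ periodically. Then $A$ is continuous, and $Q$ jumps by $-\Delta$ at the points of $N\mathbb Z$.

### 2. A bound uniform in the frequency

We claim that

$$
\sup|Q|\le C(\sqrt E+|\Delta|). \tag{A3}
$$

Given $s_0$, choose $s_-\in(s_0-1,s_0)$ and $s_+\in(s_0,s_0+1)$, away from the jumps, with $|Q(s_\pm)|^2\le E$. Put $W=e^{-j(s-s_0)}$ and $r=Q/W$. Then $Wr_x=\lambda A$ is continuous. Away from the at most two jumps in $(s_-,s_+)$,

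$$
(Wr_x)_x=\lambda s_xWr. \tag{A4}
$$

Solutions of Eq. (A4) also obey the maximum principle for $|r|$. Decompose $r$ into a solution without jumps that has the same boundary values and, for each jump, a solution with that jump and zero boundary values. The first part is bounded by $C\sqrt E$.

For a jump of size $\Delta'$, let $R_\mp$ be the solutions to its left and right that equal $1$ at the jump and $0$ at $s_\mp$. Then $|R_\pm|\le1$. At the jump, integration by parts gives

$$
M_\pm:=\mp W\partial_xR_\pm=\int W\big(|\partial_xR_\pm|^2+\lambda s_x|R_\pm|^2\big)\,dx .
$$

Both numbers have argument between $0$ and $\arg\lambda$. Since $|\arg\lambda|\le\pi/2$, it follows that $|M_\pm|\le|M_++M_-|$.

The solution with this jump is $\Delta'M_-R_+/(M_++M_-)$ on the right and $-\Delta'M_+R_-/(M_++M_-)$ on the left. It is bounded by $|\Delta'|\le e|\Delta|$. This proves Eq. (A3).

Choose an absolute $\delta_0\in(0,1)$ such that $|\Delta|\le\delta_0$ implies $\sup|Q|\le1/20$. If $|\Delta|>\delta_0$, then Eqs. (A2) and (A3) give $\|w\|_\infty\le C$, and the lemma follows. From now on, assume $|\Delta|\le\delta_0$.

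### 3. A lower bound on $|\Delta|$

First, $|A|\ge3/4$ everywhere. For $N=1$ this follows from $|A-1|\le1/20$. For $N\ge2$, Eq. (A1) and $j>1/2$ give $|A|^2\ge1-8\sup|Q|\ge3/5$.

Put $E_k=\int_{I_k}|Q|^2ds$. Choose points $s^\pm$ in the interiors of $I_{k\pm1}$, away from the jumps, with $|Q(s^\pm)|^2\le E_{k\pm1}$. Between them $A$ varies by at most $3/20$, so $|\int_{s^-}^{s^+}A\,dx|\ge\tau_k/2$. Integrating $Q_s+jQ=\lambda x_sA$ gives

$$
|\lambda|\tau_k\le C\sqrt{E_{k-1}+E_k+E_{k+1}}+2n_k|\Delta|,
$$

where $n_k\le3$ counts the jumps between $s^-$ and $s^+$. At most three values of $k$ modulo $N$ have $n_k\ne0$. Squaring and summing yields

$$
|\lambda|^2V\le C(E+|\Delta|^2)\le C|\Delta|.
$$

If $|\lambda|\le1/8$, then also $|A-1|\le1/2$. For $N=1$ this was shown above. For $N\ge2$, it holds because $jA+Q$ varies by at most $|\lambda|$ on $(0,N)$. In this range, therefore, $|\Delta|\ge|\lambda|/2\ge|\lambda|V/2$. Combining the two estimates gives

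$$
|\Delta|\ge c\,|\lambda|\max(1,|\lambda|)\,V. \tag{A5}
$$

### 4. An upper bound on $|Q(0)|$

For $N\ge2$, integration of $(e^{js}Q)_s=\lambda e^{js}x_sA$ from $-\infty$ gives

$$
Q(0)=\lambda\int_{-\infty}^0e^{js}A\,dx-\Delta\sum_{l\ge0}e^{-jNl}.
$$

For $N=1$, the function $e^{js}Q$ varies by at most $e|\lambda|$ on $(0,1)$, and $\int_0^1Q\,ds=0$. Hence $|Q(0)|\le e|\lambda|$, while $\tau(y)\ge e^{-1/2}$.

In both cases, $|Q(0)|\le C(|\Delta|+|\lambda|\tau(y))$. Together with Eqs. (A2) and (A5), this proves the lemma. ∎

## Appendix B: Proof of Lemma 3

We treat both limits together by the method of collectively compact operators [22]. Index the media by $j$, with $J_j\to\infty$ in case (I). Let $1+w(x,\Theta)$ be the limiting solution, and put $\omega=\Omega-J$ in case (II).

For $s\in\mathbb R$, let $X^s$ be the space of $2\pi$-periodic $H^s$ functions of $\Theta$ with values in $L^2_x$. The unknowns, and the datum $g_0$ below, have zero mean in $x$.

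### 1. The linear problem

Suppose that $\Omega_j-J_j\to\omega$, $\operatorname{Re}\mu_j\ge0$, and $|\operatorname{Im}\mu_j|\le\Omega_j/2$. Let $u=S_j(g_0,g_1)$ solve

$$
\mu_ju+\Omega_ju_\Theta+J_ju_x-\partial_x\big[d_j(Du_x-\phi_j'g_1)\big]=g_0 .
$$

On the harmonic $e^{-in\Theta}$, the first two terms become $zu$, with $z=\mu_j-in\Omega_j$. This problem is uniquely solvable by the Lax–Milgram theorem.

Multiply it by $\bar u$ and integrate. The real part and Poincaré's inequality give the first estimate in Eq. (B1) below. Since $|\operatorname{Im}z|\ge|n|\Omega_j/2$ and $J_j/\Omega_j$ is bounded, the imaginary part gives

$$
|n|\|u\|^2\le C\big(\|u\|\|u_x\|+\|g_0\|\|u\|+\|g_1\|\|u_x\|\big).
$$

Treating $g_0$ and $g_1$ separately, we obtain on this harmonic

$$
\|u\|_{H^1}\le C(\|g_0\|+\|g_1\|),\qquad
\|u\|\le\frac{C\|g_0\|}{1+|n|}+\frac{C\|g_1\|}{\sqrt{1+|n|}}, \tag{B1}
$$

with $C$ independent of $j$ and $n$. Hence bounded sequences of data in $X^s$ give precompact sequences of solutions in $X^s$. Also, $u\mapsto S_j(u_\Theta,0)$ is bounded on $X^s$, uniformly in $j$.

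If $\mu_j\to\mu$, then $S_j$ converges strongly. By Eq. (B1), it suffices to check this on each harmonic.

*Case (I).* For fixed $l$, the $l$th Fourier coefficient in $x$ satisfies $(z+ilJ_j)u_l=O(1)$. Thus $u_l\to0$ for $l\ne n$. Testing with $e^{-inx}$ identifies the remaining coefficient. The limit is the function of $y=x-\Theta$ that solves

$$
\mu u-\omega u_y-D\langle d\rangle u_{yy}=\Pi g_0-\partial_y\Pi(\sigma g_1),
$$

where $\Pi$ averages over $\Theta$ at fixed $y$. For functions of $y$ we have $\Pi(\sigma a[u])=G*u$. The limiting problems below are therefore those of Eq. (12).

*Case (II).* Both $u$ and $q=d_j(Du_x-\phi_j'g_1)$ are bounded in $H^1$, so they converge uniformly along subsequences. We can pass to the weak limit in $Du_x=q/d_j+\phi_j'g_1$ and in $q_x=zu+Ju_x-g_0$. The limit is the solution for $(d,\phi,J)$.

If instead $|\mu_j|\to\infty$, the solutions for bounded data tend to zero. When $\operatorname{Re}\mu_j\to\infty$, this follows from the real part of the energy identity. Otherwise we are in case (I), and $|z+ilJ_j|\to\infty$ for every fixed $n$ and $l$.

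### 2. Uniform invertibility

Let $w_j\to w$ in every $X^s$, and let $\mu_j$ be bounded. On $X^s\times\mathbb C$, define

$$
\mathcal B_j(u,b)=\Big(u-S_j\big(-b\,\partial_\Theta w_j,\;a_j[w_j]u+a_j[u](1+w_j)\big),\;\langle\!\langle u\,w_\Theta\rangle\!\rangle\Big).
$$

The products are bounded for every real $s$, because $a_j$ has rank two in $x$ with bounded coefficients. Moreover, $a_j\to a$ in norm, and $\mathcal B_j$ is a compact perturbation of the identity.

We claim that $\mathcal B_j^{-1}$ exists and is uniformly bounded for large $j$. Otherwise, along a subsequence, there are unit vectors with $\mathcal B_j(u_j,b_j)\to0$. By the preceding subsection, a further subsequence converges to a unit vector $(u,b)$ with

$$
(\mu-\mathcal L)u=-b\,w_\Theta,\qquad\langle\!\langle u\,w_\Theta\rangle\!\rangle=0 .
$$

Here $\mathcal L$ is the comoving linearization in case (I) and the Floquet operator in case (II). The function $u$ is smooth, by iteration of Eq. (B1) and elliptic regularity.

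We have $\mathcal Lw_\Theta=0$, and the limit is stable. If $\mu\ne0$, then $\mu-\mathcal L$ is invertible. If $\mu=0$, the eigenvalue is algebraically simple. In either case $u$ is a multiple of $w_\Theta$, so $u=0$ and $b=0$. This is a contradiction.

### 3. Existence and stability

Take $\mu_j=0$ and $\Omega_j=J_j+\omega$. A real solution $(\tilde w,b)$ of

$$
\tilde w=S_j\big(-b\,\tilde w_\Theta,\;a_j[\tilde w](1+\tilde w)\big),\qquad\langle\!\langle(\tilde w-w)\,w_\Theta\rangle\!\rangle=0
$$

gives a periodic solution of Eq. (10) with frequency $\Omega_j+b$.

For $s\ge1$, this is a quadratic equation on $X^s\times\mathbb R$ with uniformly bounded coefficients. Its residual at $(w,0)$ tends to zero. Its derivative there is $\mathcal B_j$ with $w_j=w$. The contraction principle gives a locally unique solution $(w_j,b_j)\to(w,0)$. By uniqueness in $X^1$, the convergence holds in every $X^s$.

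The function $\rho_j=1+w_j$ is smooth by parabolic regularity. It is positive, because a linear Fokker–Planck equation with periodic drift has a unique periodic solution of unit mass, and that solution is positive.

If $w$ has minimal period $\pi$, uniqueness gives $w_j(x,\Theta+\pi)=w_j(x,\Theta)$. This period is minimal for large $j$, because nonzero harmonics persist.

From now on, $\Omega_j$ denotes the actual frequency. Suppose that stability fails for infinitely many $j$. Then there is a periodic Floquet eigenfunction independent of $\partial_\Theta w_j$, with exponent $\mu_j$ in the half-strip above, or a generalized eigenfunction with $\mu_j=0$.

If $|\mu_j|\to\infty$ along a subsequence, the normalized eigenfunction is $S_j$ applied to bounded data. It then tends to zero, which is impossible. If $\mu_j$ is bounded, subtract a multiple of $\partial_\Theta w_j$ to make the function orthogonal to $w_\Theta$. With a suitable $b$, this gives a nonzero null vector of $\mathcal B_j$, which is also impossible.

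### 4. Response functions

Take $\mu_j=0$ and solve $\mathcal B_j(u,b)=(S_j(0,P\rho_j),0)$. Pairing the corresponding differential equation with $u_j^*$ shows that $b=b_j[P]$, the functional of Sec. IV A.

For convergent data, compactness and uniqueness of the limit show that these numbers converge to the value for the limiting problem. In case (I), that value is $\langle k\,\Pi(\sigma P)\rangle$, which gives Eq. (14). Thus each Fourier coefficient of $\zeta_j$ converges, and $\gamma_j$ converges pointwise.

Uniform invertibility on $X^{-s}$ gives $|b_j[P]|\le C_s\|P\|_{H^{-s}}$ for $P=P(\Theta)$. Hence $\zeta_j$ is bounded in every $H^s$. All $\psi$-derivatives of $a_j[\rho_j(\cdot,\Theta-\psi)]$ are uniformly bounded, so $\gamma_j$ is bounded in every $C^r$. Both sequences therefore converge in $C^\infty$. ∎
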